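\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cb}{\bar c}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Sharp Threshold for Learning the Common Law\\ against Repeat Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hartline, Linna, Shan, and Tang showed that a common law system can learn if individuals are subsidized to go to court. This paper adds a repeat player who has a hidden stake in the law, knows what each trial would reveal, and pays individuals to settle. We determine exactly how large a stake the system can withstand with subsidies that preserve deterrence. Above a critical stake, given by an explicit formula, every algorithm fails to learn. Below it, any totally bounded family of legal rules can be learned on any sequence of cases. With Gaussian noise the critical stake does not depend on the dimension. For finite families the regret over $T$ cases is of order $T^{-1/3}$, which is optimal against players who are only assumed not to lose money. Against profit-maximizing players with smaller stakes, a hierarchy of courts approaches the original rate $T^{-1/2}$.
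\end{abstract}

\section{Introduction}

This paper asks whether a common law system can learn when someone with an interest in the law can pay to keep cases out of court. The starting point is the model of \citet{HLST}, in which courts learn the socially preferred rule from the cases they hear. Trials are costly, so too few take place. Random subsidies repair the failure, and they can be small enough that breaking the law stays unprofitable. Those authors also propose that such interventions control the selection effects described by \citet{PK}. In their analysis, however, the decision to litigate is independent of what the trial would reveal, and nobody cares about the precedent it would set.

Much of the debate on the efficiency of the common law concerns parties who do care. \citet{Rub} derives the evolution of legal rules from the litigants' interests in future cases. \citet{Gal} argues that repeat players shape the law by settling the cases that would make unfavorable precedent and trying the rest. Such a player need not be a party to the dispute. In \emph{Piscataway v.\ Taxman}, outside organizations financed most of a 1997 settlement that removed the case from the Supreme Court's docket. Insurers, trade associations, and litigation funders can act in the same way without the court knowing which side they favor. A small subsidy is no obstacle to them, because a system that learns from few trials makes each trial very valuable.

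We add one such player to the model. He gains or loses up to $\rho$ for each unit of each award, in a direction that is hidden and may change from case to case. He knows the true rule and sees the evidence before trial. He can buy a settlement by paying the individual what she would have gained in court. The legal system can make this expensive by raising subsidies, but only up to a point. To preserve deterrence, the expected subsidy may not exceed the expected court cost $\cb$ plus the current award.

Our main result identifies when this contest can be won. Let $\Delta_x(f,g)$ be the total variation distance between the evidence that two candidate rules $f$ and $g$ generate in case $x$, and set
\begin{equation}\label{eq:crit}
\rho^*=\inf_{x,f,g:\ f(x)\ne g(x)}\ \Delta_x(f,g)\,\frac{2\cb+f(x)+g(x)}{|f(x)-g(x)|}.
\end{equation}
\emph{A totally bounded family of rules can be learned against a profit-maximizing player with stake $\rho>0$ if and only if $\rho\le\rho^*$.} The formula involves only two rules and one case at a time. A player who coordinates his settlements across a high-dimensional body of law therefore needs as large a stake as one who attacks its weakest single question. For constant or linear rules with awards in $[0,\alpha]$ and noise $\mathcal N(0,\sigma^2)$, in every dimension,
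\[
\rho^*=\min\left\{\sqrt{\frac2\pi}\,\frac{\cb}{\sigma},\ \ \Big(1+\frac{2\cb}{\alpha}\Big)\Pr\big[|\mathcal N(0,\sigma^2)|\le\alpha/2\big]\right\}.
\]
When trials are accurate this exceeds one, so the law can withstand a player whose stake is the full amount of every award. By contrast, the subsidy algorithm of \citet{HLST} is defeated by every fixed positive stake.

Below the threshold, our algorithm does not need the player to be rational. It suffices that he does not lose money, and he may even choose which cases arise. Against such players we find the optimal regret for families of $N$ rules, which is $\Theta((\ln N/T)^{1/3})$. If the player does maximize profit, appellate review gives faster learning. With $J$ tiers of courts and stakes up to a constant times $\rho^*/J$, the exponent improves from $1/3$ to $J/(2J+1)$. None of these guarantees requires identically distributed cases, an assumption that \citet{HLST} ask to remove.

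\paragraph{Related Works}
The closest work after \citet{HLST} is that of \citet{DSBC}. They characterize the rules that a strategic litigator can teach to a fixed lower-court learner. We take the designer's side and optimize over all learners and subsidies. \citet{BM} and \citet{CC} model courts that learn, without a party who buys settlements. \citet{ACHW} and \citet{CK} study online learning with costly labels, and \citet{BHJ} show that small transfers can restore efficient social learning. In these three models the suppliers of information have no stake in what is learned from it.

In disclosure games, silence is read against a party whose preferences are known \citep{Mil}. A hidden direction of interest rules this out. Our negative result adds the player's incentives to the classical indistinguishability argument for contaminated or selected data \citep{DL,Man}.

Corruption-robust online learning bounds the error by a multiple of the amount of corruption \citep{LMP}. In particular, \citet{PPS} obtain a dimension-free multiple for contextual search by reweighting a density over hypotheses. Here the corruption is financed by the error it causes, so the exact multiple decides whether learning happens at all. Our main technical step, Lemma~\ref{lem:court}, attains the best possible one by pairing opposite quantiles of the candidate rules. It uses three known tools: random label queries \citep{CLS}, the multiplicative update of \citet{CMS}, and Scheff\'e tests \citep{DevL}. Running separate learners at geometric scales, as in Section~\ref{s:appeal}, goes back at least to \citet{Aue}.

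\paragraph{Organization}
Section~\ref{s:model} sets up the model and evaluates the critical stake for Gaussian noise. Section~\ref{s:fail} proves that learning fails above it, and Section~\ref{s:learn} gives an algorithm that learns below it. Section~\ref{s:opt} completes the characterization and shows that the rate is tight. Section~\ref{s:appeal} analyzes appellate review.

\section{Model}\label{s:model}

This section recalls the framework of \citet{HLST} and introduces the repeat player.

\paragraph{Court Information}
Let $\calX$ be the case space and $\calF$ a known family of decision rules $f:\calX\to[0,\alpha]$, not all equal. If the true rule is $f$, a trial of case $x$ reveals information $y\sim P_{f,x}$. The distributions $P_{f,x}$ are known but otherwise arbitrary. We write $\Delta_x(f,g)\in[0,1]$ for the total variation distance between $P_{f,x}$ and $P_{g,x}$. The \emph{Gaussian model}, used by \citet{HLST}, has $P_{f,x}=\mathcal N(f(x),\sigma^2)$.

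A finite set $\calF_0\subseteq\calF$ is a \emph{$\zeta$-net} if for each $f\in\calF$ some $h\in\calF_0$ satisfies $|f(x)-h(x)|\le\zeta$ and $\Delta_x(f,h)\le\zeta$ for all $x$. The family is \emph{totally bounded} if it has a $\zeta$-net for every $\zeta>0$. We write $N\ge2$ for a bound on the size of the net. A finite family is its own $0$-net. In the Gaussian model, the affine rules on the unit ball of $\mathbb R^n$ with values in $[0,\alpha]$ have a $(1/T)$-net with $\ln N=O(n\ln T)$.

\paragraph{Costs, Subsidies, and Deterrence}
Fix the true rule $f\in\calF$. Each time $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item A case $x_t$ arrives. It may depend on everything that happened earlier. Its information $y_t\sim P_{f,x_t}$ is drawn afresh. The individual has a court cost $c_t\in[0,c_{\max}]$, which may depend on $y_t$. The algorithm sees only $x_t$.
\item The algorithm announces an award $a_t\in[0,\alpha]$. It then draws a subsidy $s_t\ge0$, payable if the case goes to court.
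\item Left alone, the individual goes to court exactly when $s_t\ge c_t$. The repeat player makes her a secret payment $b_t\ge0$. If $b_t\ge|s_t-c_t|$, he may reverse her decision.
\item Let $d_t\in\{0,1\}$ indicate a trial. The algorithm observes $d_t$, and observes $y_t$ if $d_t=1$.
\end{enumerate}

Two conventions differ from the original model. First, a ruling affects awards only from the next case on. The individual thus expects no change in her own award, which is why she simply compares $s_t$ with $c_t$. Second, one algorithm sets both awards and subsidies. It may use the record of declined subsidies, and its awards need not follow a single rule of $\calF$.

We assume that the mean of $c_t$, given $x_t$ and the past, is at least a known number $\cb>0$.

\begin{definition}
An algorithm is \emph{deterrent} if $\E[s_t]\le\cb+a_t$ at every time $t$, conditionally on everything that precedes the draw of $s_t$.
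\end{definition}

This implies the ex ante deterrent constraint $\E[s_t-c_t-a_t]\le0$ of \citet{HLST} at every history. The two coincide when $c_t=\cb$, as in all our lower bounds.

\paragraph{Repeat Players}
The player knows $f$ and the algorithm. When he acts at time $t$ he has seen everything so far, including $y_t$, $c_t$, and the algorithm's coins. He has a \emph{stake} $w_t\in[-\rho,\rho]$ in award $a_t$. The algorithm knows $\rho$ but never observes $w_t$. His \emph{profit}, relative to a legal system that always applies the true rule, is
\[
U=\E\sum_{t=1}^T\Big(w_t\big(a_t-f(x_t)\big)-b_t\Big).
\]
We consider two kinds of behavior.

\begin{definition}
A player is \emph{solvent} if $U\ge0$. Nothing else is assumed. In particular, he may choose the cases, and may choose $w_t$ after seeing $a_t$.
\end{definition}

\begin{definition}
A player is \emph{rational} if the process $(x_t,y_t,c_t,w_t)_{t\le T}$ is unaffected by his actions and by the algorithm, and his strategy maximizes $U$ up to an additive $1$.
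\end{definition}

The additive slack only serves to guarantee that rational strategies exist.

\paragraph{Regret}
Loss consists of squared error and court costs, while subsidies and payments are transfers. The regret is
\[
R_T=\frac1T\,\E\sum_{t=1}^T\Big(\big(a_t-f(x_t)\big)^2+d_tc_t\Big).
\]
We omit the vanishing offline benchmark that \citet{HLST} subtract. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\alpha,\cb,c_{\max},\sigma,\rho^*$ and, outside Section~\ref{s:appeal}, on $\rho$. They depend on nothing else. We write $(z)_+=\max\{z,0\}$.

\paragraph{The Critical Stake}
The \emph{critical stake} of $\calF$ is the number $\rho^*$ in \eqref{eq:crit}. Let $\Psi(z)=\Pr[|\mathcal N(0,\sigma^2)|\le z]$. Say that $\calF$ has \emph{full range} if $\{f(x):f\in\calF\}=[0,\alpha]$ for some case $x$. The constant and affine families have full range.

\begin{lemma}\label{lem:gauss}
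In the Gaussian model every family satisfies
\[
\rho^*\ \ge\ \rho_G:=\min\Big\{\sqrt{2/\pi}\;\cb/\sigma,\ \ (1+2\cb/\alpha)\,\Psi(\alpha/2)\Big\},
\]
with equality if it has full range.
\end{lemma}

\begin{proof}
For awards $\theta$ and $\theta+2z$ the total variation distance is $\Psi(z)$. The expression in \eqref{eq:crit} is then $\Psi(z)(\cb+\theta+z)/z$. This is at least $\varphi(z):=\Psi(z)(1+\cb/z)$, with equality at $\theta=0$. The derivative of $\ln\varphi$ has the sign of
\[
1+\frac z{\cb}-\frac{\Psi(z)}{z\Psi'(z)}
=1+\frac z{\cb}-\int_0^1\exp\Big(\frac{z^2(1-u^2)}{2\sigma^2}\Big)\,du.
\]
This function is concave in $z$, and at $z=0$ it vanishes with positive slope. So $\varphi$ first increases and then decreases. Its infimum over $(0,\alpha/2]$ is $\min\{\varphi(0+),\varphi(\alpha/2)\}=\rho_G$.
\end{proof}

\section{Suppressed Court Appearances}\label{s:fail}

This section shows that no deterrent algorithm learns when $\rho>\rho^*$. A player who wants higher awards under a low rule can produce the same court record as a player who wants lower awards under a high rule. Above the critical stake, at least one of them profits from doing so.

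\begin{theorem}\label{thm:fail}
Fix a case $x$ and rules with $f(x)=m-z$ and $g(x)=m+z$, where $z>0$. Let $\rho_0=\Delta_x(f,g)(\cb+m)/z$ and suppose $\rho>\rho_0$. Consider two instances with $x_t=x$ and $c_t=\cb$ for all $t$. The first has rule $f$ and stakes $w_t=\rho$, and the second has rule $g$ and stakes $w_t=-\rho$. For every deterrent algorithm, in one of these instances every rational player causes regret
\[
R_T\ge\Big(z\Big(1-\frac{\rho_0}{\rho}\Big)-\frac1{\rho T}\Big)_+^2,
\]
and so does some solvent player. In particular, the regret is $\Omega(1)$ whenever $\rho>\rho^*$, with a constant that depends on the pair of rules.
\end{theorem}

\begin{proof}
Write $\Delta=\Delta_x(f,g)$. Let $\phi_f,\phi_g$ be densities of $P_{f,x},P_{g,x}$ with respect to a common measure. In the first instance, let the player \emph{mark} case $t$ with probability $(1-\phi_g(y_t)/\phi_f(y_t))_+$. In the second, exchange $f$ and $g$. He pays $s_t-\cb$ to settle each marked case with $s_t\ge\cb$, and otherwise does nothing.

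In both instances a case is marked with probability $\Delta$, independently of $s_t$ and the past. The information in unmarked cases has sub-probability density $\min\{\phi_f,\phi_g\}$. By induction on $t$, the algorithm's view has the same distribution in both. Hence $\bar a=\frac1T\E\sum_ta_t$ and $\bar s=\frac1T\E\sum_ts_t$ are also the same, and the expected payment per case is at most $\Delta\bar s$. The gains per case are $\rho(\bar a-m+z)$ and $\rho(m+z-\bar a)$. So in one instance
\begin{equation}\label{eq:pool}
U/T\ \ge\ \rho z+\rho|\bar a-m|-\Delta\bar s.
\end{equation}

Deterrence gives $\bar s\le\cb+m+|\bar a-m|$. Since $m\ge z$, we have $\rho>\rho_0\ge\Delta$. Therefore $U/T\ge\rho z-\Delta(\cb+m)=z(\rho-\rho_0)$. This player is solvent, and every rational player earns at least $Tz(\rho-\rho_0)-1$. Finally, by the Cauchy--Schwarz inequality, every strategy satisfies
\begin{equation}\label{eq:cs}
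U\le\rho\,\E\sum_t|a_t-f(x_t)|\le\rho T\sqrt{R_T},
\end{equation}
where $f$ now denotes the true rule of the instance. The bound follows.
\end{proof}

\begin{remark}\label{rem:cheap}
Suppose an algorithm guarantees $\bar s\le\beta$ against every player. For any $\rho>0$, \eqref{eq:pool} and \eqref{eq:cs} give $R_T\ge(z-\beta/\rho-1/(\rho T))_+^2$. The subsidy sampling algorithm of \citet{HLST} has $\E[s_t]\le2\alpha\sqrt{c_{\max}/t}$, so $\beta=O(T^{-1/2})$. On constant rules, any stake $\rho\gg T^{-1/2}$ then forces regret at least $\alpha^2/4-o(1)$. Always awarding $\alpha/2$ does as well. An algorithm that learns must be prepared to offer a constant expected subsidy per case.
\end{remark}

\section{Protected Court Appearances}\label{s:learn}

This section gives a deterrent algorithm that learns whenever $\rho<\rho^*$. It draws each case with a small probability $p$ and offers a drawn case the large subsidy $(\cb+a_t)/p$. Trials are then rare, but suppressing a given fraction of them stays expensive. This is the trade of probability for size familiar from \citet{Bec}. The difficulty is to choose awards so that the player never gets more error than he pays for.

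We first describe the learning component, which we call a \emph{pairing court}. It keeps a weight on each candidate rule and matches the rules with the highest awards against those with the lowest. Each matched pair bets on the evidence. If a drawn case settles, both sides are treated as winners. A settlement therefore never hurts the true rule, and the total weight it creates is bounded in terms of its price.

\paragraph{Notation}
Assume $\rho^*>0$. Any positive lower bound on $\rho^*$ may be used in its place. The court has a $\zeta$-net $\calF_0$, a slack $\eps\in(0,1/3)$, and a tolerance $\delta\in(0,\alpha]$. Set
\[
\lambda=(1-2\eps)\rho^*,\qquad
\gamma=\frac{\eps\cb}{2(\cb+\alpha)},\qquad
H=2\lambda\alpha+\frac{\cb+\alpha}{\gamma},\qquad
\eta=\frac{\eps\lambda\delta}{H^2}.
\]

\paragraph{Algorithm}
Each $h\in\calF_0$ starts with weight $W(h)=1$. A case $x$ is handled as follows.
\begin{enumerate}
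\item Partition $(0,1)$ into intervals $I_h$ with lengths proportional to $W(h)$, arranged in increasing order of $h(x)$. Let $h_u$ be the rule whose interval contains $u$, and let $q(u)=h_u(x)$. The court \emph{proposes} the award
\[
v=\tfrac12\big(q(\gamma)+q(1-\gamma)\big).
\]
\item Match each point $u$ with $1-u$. Put $z(u)=\frac12|q(u)-q(1-u)|$ and $e(u)=(|q(u)-v|-\delta)_+$. The set of betting points is
\[
S=\big\{u:\ \min\{u,1-u\}\le\gamma\ \text{ and }\ z(u)>\delta/2\big\}.
\]
\item Let $\phi_h$ be the density of $P_{h,x}$ with respect to a measure common to all $h\in\calF_0$. Define
\[
V(u,y)=\sgn\big(\phi_{h_u}(y)-\phi_{h_{1-u}}(y)\big),\qquad
\mu(u)=\E_{y\sim P_{h_u,x}}V(u,y).
\]
\item The case is \emph{drawn} with probability $p$, independently of its information and of the past. If it is not drawn, the weights stay the same, even if it is tried.
\item If it is drawn and tried with information $y$, set $V(u)=V(u,y)$. If it is drawn and settled, set $V(u)=1$ for all $u$. With $K=(\cb+v)/(2\gamma)$, define the score
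\[
G(u)=\lambda e(u)+\mathbf 1_S(u)\Big(\frac{\lambda\delta}2+K\big(V(u)-\mu(u)\big)\Big).
\]
Multiply $W(h)$ by $1+\eta G_h$, where $G_h$ is the average of $G$ over $I_h$.
\end{enumerate}
Since $|G|\le H$ and $\eta H\le\eps/2$, the weights stay positive. Let $v_t$ be the proposal at time $t$, and let $r_t$ indicate that case $t$ is drawn and settled.

\begin{lemma}\label{lem:court}
For every true rule $f\in\calF$, however the cases and settlements are chosen,
\[
(1-3\eps)\rho^*\ \E\sum_{t=1}^T\big(|v_t-f(x_t)|-\delta\big)_+
\ \le\ \E\sum_{t=1}^T\frac{\cb+v_t}{p}\,r_t+\frac{H^2\ln N}{\eps\lambda\,p\,\delta}+(H+\rho^*)\zeta T.
\]
\end{lemma}

\begin{proof}
We bound the total weight from above and the weight of a nearly true rule from below.

\emph{The total weight.} Fix a drawn case $x$ and write $\Delta(u)=\Delta_x(h_u,h_{1-u})$. Let $u\in S$, and let $\theta<\theta'$ be the awards of the rules matched at $u$ and $1-u$. By \eqref{eq:crit},
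\[
\Delta(u)\ge\rho^*\,\frac{\theta'-\theta}{2\cb+\theta+\theta'}.
\]
The fraction increases in $\theta'$ and decreases in $\theta$, and $\theta\le q(\gamma)\le q(1-\gamma)\le\theta'$. So it is at least $z(\gamma)/(\cb+v)$. It is also at least $z(u)/(\cb+\alpha)$. Hence
\[
(\cb+v)\Delta(u)\ge\rho^*z(\gamma)
\qquad\text{and}\qquad
(\cb+v)\Delta(u)\ge\frac{2\gamma}{\eps}\,\rho^*z(u).
\]
Average these with weights $1-2\eps$ and $2\eps$, and divide by $2\gamma$. Since $\rho^*\ge\lambda$ and $z(u)>\delta/2$, we get
\begin{equation}\label{eq:pair}
K\Delta(u)\ \ge\ \lambda\Big(\frac{z(\gamma)}{2\gamma}+z(u)+\frac\delta2\Big)\qquad\text{for }u\in S.
\end{equation}

We next show that
\begin{equation}\label{eq:spread}
\int_0^1e(u)\,du\ \le\ \int_S\Big(\frac{z(\gamma)}{2\gamma}+z(u)\Big)du.
\end{equation}
For $\gamma<u<1-\gamma$ we have $e(u)\le(z(\gamma)-\delta)_+$. If this bound is positive, then $S$ contains both tails and has measure $2\gamma$. So the first term on the right covers these points. For $u\le\gamma$, the proposal lies between $q(u)$ and $q(1-u)$. Thus $e(u)+e(1-u)\le2z(u)$, and both summands vanish if $u\notin S$. So the second term covers the tails.

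The set $S$ is symmetric under $u\mapsto1-u$, and $V(1-u,y)=-V(u,y)$. It follows that $\mu(u)+\mu(1-u)=\int|\phi_{h_u}-\phi_{h_{1-u}}|=2\Delta(u)$, so $\int_S\mu=\int_S\Delta$. Now \eqref{eq:pair} and \eqref{eq:spread} give
\[
\int_0^1G(u)\,du\le K\int_SV(u)\,du.
\]
After a trial the right side is zero, by antisymmetry. After a settlement it is at most $2\gamma K=\cb+v$. The total weight is multiplied by $1+\eta\int_0^1G$. Therefore the final weights satisfy
\begin{equation}\label{eq:total}
\ln\sum_hW(h)\le\ln N+\eta\sum_t(\cb+v_t)r_t.
\end{equation}

\emph{The weight of a nearly true rule.} Let $h\in\calF_0$ be within $\zeta$ of $f$, and fix a drawn case $t$. Let $e_h=(|h(x_t)-v_t|-\delta)_+$, and let $\omega$ be the fraction of $I_h$ that lies in $S$. Whether or not the case is tried, $V(u)\ge V(u,y_t)$. Hence
\[
G_h\ge\lambda e_h+\frac{\lambda\delta}{2}\,\omega+\xi(y_t),
\qquad\text{where}\quad
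\xi(y)=\frac K{|I_h|}\int_{I_h\cap S}\big(V(u,y)-\mu(u)\big)\,du.
\]
Also $|G_h|\le\min\{H,\ \lambda e_h+H\omega\}$, so
\[
\eta G_h^2\le\eta H(\lambda e_h+H\omega)\le\eps\lambda e_h+\eps\lambda\delta\omega.
\]
Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we obtain
\[
\ln(1+\eta G_h)\ge\eta\big((1-\eps)\lambda e_h+\xi(y_t)\big)\ge\eta\big((1-3\eps)\rho^*e_h+\xi(y_t)\big).
\]

The right side does not depend on the player's action at time $t$. The number $e_h$ and the function $\xi$ are determined before $y_t$ and before the draw. The function $\xi$ has mean zero under $P_{h,x_t}$, and its range has length at most $2K\le H$. Its mean under $P_{f,x_t}$ is therefore at least $-H\zeta$. The draw is independent of $y_t$, so the final weight satisfies
\[
\E\ln W(h)\ge\eta p\ \E\sum_t\Big((1-3\eps)\rho^*\big(|h(x_t)-v_t|-\delta\big)_+-H\zeta\Big).
\]
Compare this with \eqref{eq:total}, divide by $\eta p$, and use $|h(x_t)-f(x_t)|\le\zeta$.
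\end{proof}

We now specify the \emph{subsidy lottery algorithm} for $\rho<\rho^*$ and $T\ge\ln N$. It runs one pairing court with
\[
\eps=\tfrac15(1-\rho/\rho^*),\qquad p=(\ln N/T)^{1/3},\qquad\delta=\alpha p.
\]
It awards $a_t=v_t$. It offers $s_t=(\cb+a_t)/p$ if the case is drawn, and $s_t=0$ otherwise.

\begin{theorem}\label{thm:learn}
Suppose $\rho<\rho^*$ and $\calF$ has a $\zeta$-net of size at most $N$. The subsidy lottery algorithm is deterrent. Against every solvent player and every rational player, it has regret
\[
R_T=O\Big(\Big(\frac{\ln N}T\Big)^{1/3}+\zeta\Big).
\]
Against an arbitrary player with profit $U$, the same bound holds with an extra term $O((-U)_+/T)$.
\end{theorem}

\begin{remark}
The theorem also covers any number of solvent players, allied or opposed, whose stake bounds sum to less than $\rho^*$. Adding their stakes and their payments gives a single solvent player.
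\end{remark}

\begin{proof}
The expected subsidy is $\cb+a_t$, so the algorithm is deterrent. Since always $R_T\le\alpha^2+c_{\max}$, we may assume $p\le\eps\cb/c_{\max}$. A drawn case then has $c_t\le\eps s_t$, and it settles only if $b_t\ge(1-\eps)(\cb+a_t)/p$.

Let $E=\E\sum_t|a_t-f(x_t)|$ and $B=\E\sum_tb_t$. Multiply Lemma~\ref{lem:court} by $1-\eps$. Both $\delta T$ and $\ln N/(p\delta)$ are $O(pT)$, so for every player
\begin{equation}\label{eq:price}
(1-4\eps)\rho^*E\le B+Q,\qquad\text{where }Q=O\big((p+\zeta)T\big)
\end{equation}
does not depend on the player. The definition of profit gives $B\le\rho E-U$, and $\rho=(1-5\eps)\rho^*$. Substituting in \eqref{eq:price} yields $\eps\rho^*E\le Q-U$. Hence both $E$ and $B$ are $O(Q+(-U)_+)$.

The expected total squared error is at most $\alpha E$. Drawn cases have expected court costs at most $pTc_{\max}$. A case that is not drawn is tried only if $b_t\ge c_t$, so such cases cost at most $B$. Thus $TR_T=O(Q+(-U)_+)$. This proves the claims for arbitrary and solvent players.

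A rational player could choose never to pay. By \eqref{eq:price} with $B=0$, that strategy has $\rho E\le Q$, and so earns at least $-Q$. His actual profit is therefore at least $-Q-1$, which gives the remaining claim.
\end{proof}

\section{Optimal Regret Guarantees}\label{s:opt}

This section combines the two preceding ones into a characterization of learning. It then shows that the rate in Theorem~\ref{thm:learn} cannot be improved for solvent players.

Let $R_T^*(\rho)$ be the infimum, over deterrent algorithms, of the worst-case regret against rational players with stakes at most $\rho$.

\begin{theorem}\label{thm:char}
Let $\calF$ be totally bounded and $\rho>0$. Then $R_T^*(\rho)\to0$ if and only if $\rho\le\rho^*$.

Suppose further that the model is Gaussian, $\calF$ has full range, and the second term attains the minimum in Lemma~\ref{lem:gauss}. Then
\[
\lim_{T\to\infty}R_T^*(\rho)=\frac{\alpha^2}{4}\Big(1-\frac{\rho^*}{\rho}\Big)_+^2.
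\]
\end{theorem}

\begin{proof}
For $\rho>\rho^*$, learning fails by Theorem~\ref{thm:fail}. For $\rho<\rho^*$, apply Theorem~\ref{thm:learn} and let $\zeta\to0$.

For the remaining claims, assume $0<\rho^*\le\rho$ and fix $0<k<\rho^*/\rho$. We aim at the compressed rules $\tilde f=(1-k)\theta_0+kf$, for a point $\theta_0\in[0,\alpha]$, and keep the distributions $P_{f,x}$. Replacing $f$ by $\tilde f$ changes the profit of all strategies by the same amount, so rational players stay rational. If the compressed family has critical stake at least $\rho^*/k>\rho$, then Theorem~\ref{thm:learn} gives vanishing regret with respect to $\tilde f$. In that event
\[
\limsup_TR_T^*(\rho)\le\sup_{f,x}|\tilde f(x)-f(x)|^2.
\]

For $\rho=\rho^*$ take $\theta_0=\alpha$. Awards do not decrease and gaps shrink by the factor $k$, so the critical stake is at least $\rho^*/k$. The limiting regret is at most $(1-k)^2\alpha^2$, and we let $k\to1$.

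For the Gaussian claim take $\theta_0=\alpha/2$. A pair of awards $m\pm z$ becomes a pair with half-gap $kz$ and midpoint $(1-k)\alpha/2+km\ge z$. Its value in \eqref{eq:crit} is at least $\varphi(z)/k\ge\rho^*/k$, with $\varphi$ as in Lemma~\ref{lem:gauss}. The limiting regret is at most $(1-k)^2\alpha^2/4$, and we let $k\to\rho^*/\rho$. Theorem~\ref{thm:fail} with $m=z=\alpha/2$ has $\rho_0=\rho^*$ and gives the matching lower bound.
\end{proof}

We turn to the rate. A solvent player can earn money from the small errors that every learner makes, and spend it on creating large errors elsewhere.

\begin{theorem}\label{thm:rate}
Consider the Gaussian model with any $\rho>0$. For all large enough $T$ and all $1\le n\le T$, there is a family of $N=2^{n+1}$ rules on which every deterrent algorithm has regret $\Omega((\ln N/T)^{1/3})$ for some true rule and some solvent player.
\end{theorem}

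\begin{remark}
By Lemma~\ref{lem:gauss}, this matches Theorem~\ref{thm:learn} for every $0<\rho<\rho_G$.
\end{remark}

\begin{proof}
Let $\calX=\{0,1,\dots,n\}$ and $\theta=\alpha(n/T)^{1/3}$. The family consists of all rules with $f(0)\in\{0,\alpha\}$ and $f(i)\in\{0,\theta\}$ for $i\ge1$. All costs are $\cb$.

In the first $T_1=\lfloor T/2\rfloor$ rounds, cases are independent and uniform on $\{1,\dots,n\}$. The player pays nothing and takes stakes $w_t=\rho\sgn(a_t-f(x_t))$. He earns $\rho Z$, where $Z=\sum_{t\le T_1}|a_t-f(x_t)|$. All later cases equal $0$ and carry stake zero. He buys a settlement whenever one is needed in the first
\[
L=\Big\lfloor\frac{\min\{\rho,1\}}{\cb+\alpha}\,Z\Big\rfloor\le T/2
\]
of them, and then stops. By deterrence his expected payments are at most $(\cb+\alpha)\E L\le\rho\E Z$. So he is solvent for every $f$.

Now draw $f$ uniformly. The value $f(0)$ is independent of $L$ and of the awards in those $L$ rounds. These rounds therefore contribute expected loss at least $\alpha^2\E L/4$. Let $\tau$ be the expected number of trials in the first $T_1$ rounds. If $\tau>\sigma^2n/\theta^2$, court costs alone are $\Omega(n^{1/3}T^{2/3})$, and we are done.

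Otherwise we use Assouad's argument. Let $\mathbb P_f$ be the law of the algorithm's view in the first $T_1$ rounds, and let $f^i$ be $f$ with its value at $i\ge1$ switched. By the chain rule, $\mathrm{KL}(\mathbb P_f\|\mathbb P_{f^i})$ is $\theta^2/(2\sigma^2)$ times the expected number of trials of case $i$ under $f$. Its average over $f$ and $i$ is $\theta^2\tau/(2\sigma^2n)\le1/2$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbb P_f,\mathbb P_{f^i})$ is at most $1/2$. For $t\le T_1$ the case $x_t$ is independent of the earlier view, so
\[
\E_f\big[|a_t-f(i)|\ \big|\ x_t=i\big]+\E_{f^i}\big[|a_t-f^i(i)|\ \big|\ x_t=i\big]\ge\theta\big(1-\mathrm{TV}(\mathbb P_f,\mathbb P_{f^i})\big).
\]
Averaging gives $\E Z\ge\theta T_1/4$. Thus $\E L=\Omega(n^{1/3}T^{2/3})$ for large $T$.
\end{proof}

\section{Appellate Review}\label{s:appeal}

The player in Theorem~\ref{thm:rate} wastes his earnings. A rational player would not, but he might still cause large errors as a side effect of profitable small ones. This section separates the two with a hierarchy of courts. Each court learns from its own docket and corrects the court below only for clear error. The player must then pay separately to corrupt each tier, and higher tiers offer him less to gain.

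\paragraph{Algorithm}
Assume $\rho^*>0$. Fix an integer $J\ge1$ with $T\ge3^{4J+2}\ln N$, and set
\[
M=\Big(\frac T{\ln N}\Big)^{1/(4J+2)}\ge3,\qquad p=M^{-2J},\qquad\delta_j=\alpha M^{j-J-2}\quad(1\le j\le J+2).
\]
The \emph{review algorithm} runs $J$ pairing courts. Court $j$ has slack $\eps=1/6$ and tolerance $\delta_j$.
\begin{enumerate}
\item Each court $j$ makes its proposal $v_t^j$ for case $x_t$.
\item Set $a_t^1=v_t^1$. For $j=2,\dots,J$, let $a_t^j$ be the point of $[v_t^j-8\delta_{j+1},\,v_t^j+8\delta_{j+1}]$ nearest to $a_t^{j-1}$. The award is $a_t=a_t^J$.
\item The case is publicly drawn for at most one court, with probability $p$ for each. A drawn case is offered $s_t=\cb/(Jp)$, and only its own court updates. Other cases are offered nothing.
\end{enumerate}
Each $a_t^j$ lies between $a_t^{j-1}$ and $v_t^j$, so $a_t\in[0,\alpha]$. The expected subsidy is $\cb$, so the algorithm is deterrent.

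\begin{theorem}\label{thm:appeal}
Suppose $\calF$ has a $\zeta$-net of size at most $N$, and
\[
\rho\le\rho_J:=\frac{\cb\,\rho^*}{8J(\cb+\alpha)}.
\]
Against every rational player, the review algorithm has regret
\[
R_T=O\Big(J\Big(\frac{\ln N}{T}\Big)^{J/(2J+1)}+J\zeta\Big).
\]
\end{theorem}

\begin{proof}
The claimed bound is $O(J(p+\zeta))$, so we may assume $Jp\le\cb/(2c_{\max})$. A drawn case is then tried unless the player pays at least $\cb/(2Jp)$. Define
\[
e_t^j=\big(|v_t^j-f(x_t)|-\delta_j\big)_+,\qquad X_j=\E\sum_te_t^j,
\]
and let $B_j$ be the expected total payment on cases drawn for court $j$. Lemma~\ref{lem:court}, with $v_t^j\le\alpha$, gives for every strategy
\begin{equation}\label{eq:tier}
X_j\le\frac{B_j}{2\rho_J}+Q_j,\qquad\text{where }Q_j=O\Big(\frac{\ln N}{p\,\delta_j}+\zeta T\Big).
\end{equation}
In statements about a single case we drop $t$ and write $f$ for $f(x_t)$.

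\emph{The error of the award.} We have
\begin{align}
|a^j-f|&\le9\delta_{j+1}+e^j&&(j\ge1),\label{eq:near}\\
|a^j-f|&\le\max\{|a^{j-1}-f|,\ e^j\}&&(j\ge2).\label{eq:harm}
\end{align}
The first holds because $|a^j-v^j|\le8\delta_{j+1}$. For the second, suppose by symmetry that $a^{j-1}<a^j=v^j-8\delta_{j+1}$. If $a^j\le f$, review moved the award closer to $f$. Otherwise $0<a^j-f\le e^j$.

Let $D=|a-f|$. By \eqref{eq:near} and \eqref{eq:harm}, $D\le9\delta_{j+1}+\sum_{i\ge j}e^i$ for each $j\le J$. If $D>18\delta_2$, take the largest $j\le J$ with $D>18\delta_{j+1}$. Then $D\le2\sum_{i\ge j}e^i$. Also $D\le18\delta_{j+2}$, by maximality or because $\delta_{J+2}=\alpha$. Since $\delta_2^2=\alpha^2p$, in all cases
\begin{equation}\label{eq:square}
D^2\le324\,\alpha^2p+36\sum_{i=1}^J\delta_{i+2}\,e^i.
\end{equation}

\emph{Leaving one court alone.} Fix $j$ and consider the following deviation. The player simulates his original strategy and copies its actions, except that he pays nothing on cases drawn for court $j$. This is feasible because he sees the cases, information, costs, and draws, and none of these depends on his actions. Neither do the subsidies. The deviation saves $B_j$ and leaves the proposals of all other courts unchanged. Mark its quantities with a tilde. By \eqref{eq:tier}, $\tilde X_j\le Q_j$.

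Projection onto a fixed interval is $1$-Lipschitz, so $|a-\tilde a|\le|a^j-\tilde a^j|$. Projection is also $1$-Lipschitz in the center of the interval. Hence, for every $j\ge1$,
\begin{equation}\label{eq:crude}
|a^j-\tilde a^j|\le|v^j-\tilde v^j|\le e^j+\tilde e^j+2\delta_j.
\end{equation}
For $j\ge2$ we improve this to
\begin{equation}\label{eq:fine}
|a^j-\tilde a^j|\le e^j+\tilde e^j+\frac{e^{j-1}}{2M}.
\end{equation}
Note that $\tilde a^{j-1}=a^{j-1}$. If $|a^{j-1}-f|\le8\delta_{j+1}-\delta_j$, then
\[
|a^j-a^{j-1}|=\big(|a^{j-1}-v^j|-8\delta_{j+1}\big)_+\le e^j.
\]
Likewise $|\tilde a^j-a^{j-1}|\le\tilde e^j$, and \eqref{eq:fine} follows. Otherwise, \eqref{eq:near} for $j-1$ gives $e^{j-1}\ge(8M-10)\delta_j\ge4M\delta_j$, and \eqref{eq:fine} follows from \eqref{eq:crude}.

Put $Y_1=2\delta_1T$, and $Y_j=X_{j-1}/(2M)$ for $j\ge2$. The deviation improves a rational player's profit by at most $1$. So
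\[
B_j\le1+\rho_J\,\E\sum_t|a_t-\tilde a_t|\le1+\rho_J(X_j+Q_j+Y_j).
\]
Substituting in \eqref{eq:tier} and rearranging,
\begin{equation}\label{eq:rec}
X_j\le3Q_j+Y_j+1/\rho_J.
\end{equation}

\emph{Summing over the courts.} Multiply \eqref{eq:rec} by $\delta_{j+2}=M^2\delta_j\le\alpha$. Since $\ln N=Tp^2/M^2$, we have $\delta_{j+2}Q_j=O((p+\zeta)T)$. Since $pT=M^{2J+2}\ln N\ge J$, we have $\delta_{j+2}/\rho_J=O(pT)$. Finally, $\delta_3Y_1=2\alpha^2pT$, and $\delta_{j+2}Y_j=\frac12\delta_{j+1}X_{j-1}$ for $j\ge2$. With $X_0=0$, this gives
\[
\delta_{j+2}X_j\le\tfrac12\,\delta_{j+1}X_{j-1}+O\big((p+\zeta)T\big).
\]
By induction $\delta_{j+2}X_j=O((p+\zeta)T)$, uniformly in $j$. By \eqref{eq:square}, the expected total squared error is $O(J(p+\zeta)T)$.

Drawn cases have expected court costs at most $JpTc_{\max}$. Payments on other cases affect no award, so a rational player spends at most $1$ on them in expectation. This also bounds their court costs.
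\end{proof}

\begin{corollary}
Suppose $\rho^*>0$ and $T\ge3^6\ln N$. There is a constant $\kappa>0$, depending only on $\alpha,\cb,\rho^*$, such that a deterrent algorithm has regret $O\big((\sqrt{\ln N/T}+\zeta)\ln T\big)$ against every rational player with $\rho\le\kappa/\ln T$. For affine rules in dimension $n$ with Gaussian noise, this is $\widetilde O(\sqrt{n/T})$.
\end{corollary}

\begin{proof}
Take the largest admissible $J$. Then $J=O(\ln T)$ and $T/\ln N<3^{4J+6}$, so $M\le9$. Hence $p=M\sqrt{\ln N/T}\le9\sqrt{\ln N/T}$, and Theorem~\ref{thm:appeal} applies.
\end{proof}

\section{Conclusion}

When settlements can be bought, a litigation subsidy does two jobs. It brings cases to court, and it sets the price of keeping them out. Deterrence caps that price, and the cap determines exactly how large a hidden interest the common law can withstand. Below the critical stake, rare and large subsidies let the law converge to the preferred rule even though an informed player selects which evidence is heard. Above it, no deterrent choice of awards and subsidies does.

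One question about rates remains open. Against rational players with a fixed stake close to $\rho^*$, we prove the exponent $1/3$ and do not know whether $1/2$ is attainable. Our algorithms also enumerate a net of the family, so they are not computationally efficient in high dimension. Finally, they rely on seeing that a subsidized case has settled. The critical stake for disputes that can be bought off before they are filed is still to be found.

\end{document}
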